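# A Square-Root Barrier for SVRG with Capped Step Sizes on Logistic Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG with the stabilized Barzilai-Borwein step size (SVRG-SBB) was proposed for non-convex ordinal embedding with an $\mathcal O(1/T)$ bound on the squared gradient norm. That bound assumes a globally Lipschitz gradient, whereas the gradient of the logistic (STE) objective is Lipschitz only on bounded sets. We show that this gap costs a square root. For every $\alpha>1/2$ we give one finite set of noisy comparisons with the following property. Run SVRG in dimension one, or from a collinear start, with a sufficiently large epoch length $m$. Let the step size of each epoch be chosen by *any* rule obeying the SBB cap $1/(m\epsilon)$. Then, with probability tending to one, every near-optimal point among the first $T$ iterates has squared gradient norm at least $T^{-\alpha}$. Eleven objects suffice for every $\alpha>0.9$. Conversely, a stabilizer that grows with the embedding never increases the loss and attains $\mathcal O(T^{-1/2})$ for fixed $m$, on every STE instance and in every dimension.

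## Introduction

Ordinal embedding represents objects by points in Euclidean space, using only answers to questions such as:

*"Which pair is more alike, $(i,j)$ or $(l,k)$?"*

Standard models include GNMDS (Agarwal et al. 2007), CKL (Tamuz et al. 2011), and STE and TSTE (van der Maaten and Weinberger 2012). Ma et al. (2018; 2019) optimize them directly over the coordinates by SVRG (Johnson and Zhang 2013), with a stabilized form of the Barzilai-Borwein step of Tan et al. (2016). Building on Reddi et al. (2016), they obtain an $\mathcal O(1/T)$ rate for objectives with a Lipschitz gradient. They verify the Lipschitz property for bounded embeddings only. The STE objective, however, need not have a minimizer, and its curvature can grow with the square of the size of the embedding.

The closest earlier work is Zhang (2024). It shows that Bregman gradient methods lose the $\mathcal O(1/T)$ rate in the worst case when the Hessian grows polynomially. That slowdown belongs to a prescribed, cautious step. In Example 2.7 there, the iterates remain on an axis along which a constant step would recover $\mathcal O(1/T)$. Patel and Berahas (2022) show other failures of gradient descent without global smoothness. Lower bounds for adaptive step sizes are known for SGD with specially designed objectives and noise (Drori and Shamir 2020; Crawshaw and Liu 2025). In particular, Ou, Paudice, and Wang (2026) defeat all step-size policies by making short steps slow and long steps harmful, a dichotomy that we also use.

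These results leave open whether an adaptive rule can keep the $\mathcal O(1/T)$ rate on STE. Here the loss is prescribed, and the only noise is that of SVRG, which vanishes at the snapshot. Our contributions are as follows.

- We construct noisy *ladder* instances on which, in dimension one, a near-optimal embedding can have a small gradient only if it is large.
- On these instances, in dimension one or from a collinear start, we show that SVRG with long enough epochs reaches size at most about $T^{1/4}$ under every capped step-size rule. Hence no rate $T^{-\alpha}$ with $\alpha>1/2$ can be guaranteed for an output whose expected loss is at most the initial loss.
- We attain the exponent $1/2$ on every STE instance, for fixed epoch length, by changing only the stabilizer.

## Stochastic Ordinal Embedding

### A. Problem Description

Let $\mathcal P$ be a set of $N$ quadruplets, where $p=(i,j,l,k)$ records that $(i,j)$ was judged the closer pair. Put $\ell(q)=\log(1+e^q)$ and $\sigma=\ell'$. The STE objective is
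$$
F(X)=\frac1N\sum_{p\in\mathcal P}f_p(X),\qquad f_p(X)=\ell\big(d_{ij}^2(X)-d_{lk}^2(X)\big),\qquad X\in\mathbb R^{n\times d}. \tag{1}
$$
We write $F^*=\inf F$ and use the Frobenius norm for embeddings.

Epoch $s=0,\dots,S-1$ of SVRG starts at the snapshot $X^s_0=\tilde X^s$ and takes $m$ steps
$$
X^s_{t+1}=X^s_t-\eta_sv^s_t,\qquad v^s_t=\nabla f_p(X^s_t)-\nabla f_p(\tilde X^s)+\nabla F(\tilde X^s), \tag{2}
$$
with a fresh uniform $p\in\mathcal P$ at each step. Then $\tilde X^{s+1}=X^s_m$. The total number of steps is $T=mS$. The SBB step size is
$$
\eta_s=\frac1{m(\lambda_s+\epsilon)},\qquad
\lambda_s=\frac{|\langle\tilde X^s-\tilde X^{s-1},\nabla F(\tilde X^s)-\nabla F(\tilde X^{s-1})\rangle|}{\|\tilde X^s-\tilde X^{s-1}\|^2}, \tag{3}
$$
where we set $\lambda_s=0$ if $s=0$ or the quotient is undefined.

We call a rule **$\epsilon$-capped** if it selects $\eta_s\in(0,1/(m\epsilon)]$ before epoch $s$ begins. The choice may depend on the whole instance, the horizon and the entire past. Rule (3) is $\epsilon$-capped.

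### B. The Ladder Instances

Fix $J\ge1$. The objects are *twins* $a_i,b_i$ for $0\le i\le J$, and *references* $r_1,r_2,r_3$. Each question asks for the sign of a difference of squared distances. For $1\le j\le J$, the *rung questions* are
$$
q_j^+=d^2(b_{j-1},a_j)-d^2(a_{j-1},b_j),\qquad q_j^-=d^2(b_{j-1},b_j)-d^2(a_{j-1},a_j).
$$
Each is answered "positive" twice and "negative" once. A repeated answer can be recorded as $(i,j,l,k)$ and $(j,i,l,k)$. The *tie questions* are
$$
u_i=d^2(a_i,b_i)-d^2(r_1,r_2)\quad(0\le i\le J),
$$
$$
u_{J+1}=d^2(r_3,r_1)-d^2(r_3,r_2),\qquad u_{J+2}=d^2(r_1,r_2)-d^2(r_1,r_3).
$$
Each is answered once in each direction. Thus $n=2J+5$, $N=8J+6$, and
$$
H:=NF=\sum_{j,\pm}g(q_j^\pm)+\sum_{i=0}^{J+2}h(u_i),\qquad g(q)=2\ell(-q)+\ell(q),\quad h(u)=\ell(u)+\ell(-u).
$$
Here $g'=3\sigma-2$ and $h'(u)=\tanh(u/2)$, so $g$ is minimized at $\log2$ and $h$ at $0$.

Let $d=1$, and identify each object with its position. Define
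$$
\xi_i=\frac{a_i+b_i}{\sqrt2},\quad y_i=\frac{a_i-b_i}{\sqrt2},\quad x_j=\xi_j-\xi_{j-1},\quad \rho=r_1-r_2,\quad\mu=r_1+r_2-2r_3 .
$$
With $z=(y,r)$, the coordinates $X=(\xi,z)$ are orthonormal, and
$$
q_j^\pm=2x_j(y_{j-1}\pm y_j),\quad u_i=2y_i^2-\rho^2\ \ (i\le J),\quad u_{J+1}=\rho\mu,\quad u_{J+2}=\rho^2-\tfrac14(\rho+\mu)^2. \tag{4}
$$
Translating all twins, or all references, changes no $f_p$. We may therefore assume that $X$ is *centered*, meaning $\sum\xi_i=\sum r_i=0$. The iteration (2) preserves this.

Put $\kappa=\frac12(g(0)-g(\log2))=\frac12\log\frac{32}{27}$. We call an embedding *near-optimal* if it lies in
$$
\mathcal L=\{X:F(X)\le F^*+\kappa/N\}.
$$

**Lemma 1.** *Let $\alpha_J=\frac12+\frac2{2J-1}$. There is $c=c(J)>0$ such that, for $d=1$, every centered $X\in\mathcal L$ satisfies $\|\nabla F(X)\|^2\ge c\|X\|^{-4\alpha_J}$.*

The rungs ask that $x_jy_{j-1}$ be a positive constant and that $x_jy_j$ vanish. This can be approached only if the $|x_j|$ grow geometrically. The construction thus chains copies of the ill-posed rank-one completion problem in Gillis and Glineur (2011, Example 2).

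## SVRG with Capped Step Sizes

### A. Motivation

At a near-optimal point of norm $R$, the curvature has order $R^2$. Steps of order $R^{-2}$ need at least about $R^4$ iterations to travel that far. An adaptive rule could hope to do better by first removing the error in the stiff directions and then taking a long step.

We show that SVRG prevents this. Since $\ell(q)-\ell(-q)=q$, two opposite answers lead to updates that differ by a linear function of $X-\tilde X$. These differences carry any motion along the ladder to a stiff rung, where a long step amplifies it. The resulting oscillation then *shrinks* the embedding. This last effect is a stochastic counterpart of the balancing effect of large steps (Wang et al. 2022) and of self-stabilization (Damian, Nichani, and Lee 2023).

### B. A Growing Stabilizer

For the matching upper bound, we replace (3) by the $\epsilon$-capped rule
$$
\eta_s=\frac1{m\big(\lambda_s+\epsilon+64(1+\|\tilde X^s\|^2)\big)}. \tag{5}
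$$

### C. Convergence Results

**Theorem 1.** *Fix $J\ge1$, $\alpha>\alpha_J$ and $\epsilon>0$. There are $m_0,C,\beta>0$, depending only on $J,\alpha,\epsilon$, with the following property. Run SVRG on the ladder instance with $d=1$, any $m\ge m_0$, any $\epsilon$-capped rule and any initial point. With probability at least $1-C(1+\|\tilde X^0\|^4)T^{-\beta}$,*
$$
\|\nabla F(X^s_t)\|^2\ge T^{-\alpha}\qquad\text{for all } s<S,\ t\le m \text{ with } X^s_t\in\mathcal L .
$$
*The same holds in every dimension $d$ if the initial points are collinear.*

We have $\alpha_J\to1/2$ as $J\to\infty$. The case $J=3$ has 11 objects, 30 comparisons and $\alpha_3=0.9$. The constants do not depend on $m$, so lengthening the epochs with $T$ does not help.

Some restriction such as $X\in\mathcal L$ is necessary, because the embedding with all points equal is stationary for every instance. The next statement replaces it by the requirement that the output be no worse than the start. The Lyapunov argument of Reddi et al. (2016) and Ma et al. (2018) delivers this property together with the rate.

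**Corollary 1.** *In the setting of Theorem 1, let $F(\tilde X^0)\le F^*+\kappa/(2N)$. Let $X_{\rm out}$ be selected among the iterates, and suppose that $\mathbb EF(X_{\rm out})\le F(\tilde X^0)$.*

*(a) For all sufficiently large $T$, $\ \mathbb E\|\nabla F(X_{\rm out})\|^2\ge T^{-\alpha}/4$.*

*(b) If $X_{\rm out}$ is selected uniformly and all $\eta_s\ge\underline\eta$ for a fixed $\underline\eta>0$, then $\mathbb E\|\nabla F(X_{\rm out})\|^2$ is at least a positive constant independent of $T$.*

**Theorem 2.** *Consider any STE instance, any dimension, any $m\ge1$ and any initial point, and let $\Gamma=F(\tilde X^0)-F^*$. With the step size (5), every run of SVRG satisfies $F(X_t^s)\le F(\tilde X^s)\le F(\tilde X^0)$ and*
$$
\frac1T\sum_{s=0}^{S-1}\sum_{t=1}^m\|\nabla F(X_t^s)\|^2\le\frac{4\Gamma}S\Big(\epsilon+80\big(1+\|\tilde X^0\|^2+\sqrt{\Gamma S}\big)\Big).
$$

For fixed $m$ this is $\mathcal O(T^{-1/2})$, so the limiting exponent in Theorem 1 is sharp. Theorem 2 uses a standard path-length argument, in the spirit of Zhang (2024). All proofs are in the supplementary material.

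The obstruction does not arise for CKL or TSTE. Their losses have the form $\ell\big(\chi[\log(\delta+d_{ij}^2)-\log(\delta+d_{lk}^2)]\big)$ with $\chi,\delta>0$. These have globally Lipschitz gradients, because $v\mapsto\log(\delta+\|v\|^2)$ has bounded first and second derivatives.

## Conclusions

For STE, the boundedness condition behind the $\mathcal O(1/T)$ guarantee of SVRG-SBB cannot be dropped. For capped SVRG with long enough epochs and an output no worse than the start, the best exponent that can be guaranteed is $1/2$. This does not contradict the theorem of Ma et al. (2018), whose hypotheses fail on the ladders.

Our lower bound uses conflicting answers and a one-dimensional or collinear start. It does not exclude small gradients at embeddings outside $\mathcal L$. Noiseless data, generic starts in higher dimension and short epochs remain open.

---

# Supplementary Materials

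Unless stated otherwise, $c,C>0$ depend only on $J$ and may change from line to line. On ladder instances, all points are one-dimensional and centered.

## Proof of Lemma 1

We first record identities valid at every point. Regard $H$ as a function of the linear coordinates $(x,y,\rho,\mu)$. Define
$$
A_j=\tfrac12(q_j^++q_j^-)\big(g'(q_j^+)+g'(q_j^-)\big),\qquad
B_j=\tfrac12(q_j^+-q_j^-)\big(g'(q_j^+)-g'(q_j^-)\big),
$$
with $B_0=A_{J+1}=0$. By (4),
$$
x_j\partial_{x_j}H=A_j+B_j=\sum_\pm q_j^\pm g'(q_j^\pm),\qquad
y_i\partial_{y_i}H=A_{i+1}+B_i+4y_i^2h'(u_i). \tag{6}
$$
Each $q_j^\pm$ is bilinear in $(\xi,z)$, and each $u_i$ is quadratic in $z$. As in Du, Hu, and Lee (2018), homogeneity gives
$$
\langle\xi,\nabla_\xi H\rangle=\sum_{j,\pm} q_j^\pm g'(q_j^\pm),\qquad
\langle z,\nabla_zH\rangle=\langle\xi,\nabla_\xi H\rangle+2\sum_{i=0}^{J+2}u_ih'(u_i). \tag{7}
$$
If all $u_i$ vanish, then $\rho=\mu=0$ and hence $y=0$. By compactness of the unit sphere,
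$$
c\|z\|^2\le\max_i|u_i|\le C\|z\|^2. \tag{8}
$$

Take $r=0$, $y_i=t^{i+1}$ and $x_j=(\log2)/(2t^j)$, and let $t\to0$. Then $q_j^\pm\to\log2$ and $u_i\to0$. So $\inf H$ is the sum of the minima of its terms, in every dimension. On $\mathcal L$, each term is therefore within $\kappa$ of its minimum, which gives
$$
c\le q_j^\pm\le C,\qquad |u_i|\le C .
$$

Let $X\in\mathcal L$ and $\gamma=\|X\|\,\|\nabla F(X)\|$. On bounded sets $uh'(u)\ge cu^2$, so (7) and (8) give $\|z\|^4\le C\gamma$. In particular, $|y_i^2h'(u_i)|\le C\gamma$. By (6),
$$
|A_j+B_j|\le C\gamma,\qquad |A_{i+1}+B_i|\le C\gamma .
$$
Induction from $B_0=0$ yields $|B_j|\le C\gamma$ for all $j$.

On bounded sets $g''\ge c$, so $B_j\ge c(q_j^+-q_j^-)^2$. Thus $|x_jy_j|\le C\sqrt\gamma$, while $4x_jy_{j-1}=q_j^++q_j^-\ge c$. It follows that $|y_j|\le C\sqrt\gamma\,|y_{j-1}|$. Since $|y_0|\le C\gamma^{1/4}$,
$$
c\le|x_Jy_{J-1}|\le C\|X\|\,\gamma^{(2J-1)/4}.
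$$
Hence $\|\nabla F(X)\|\ge c\|X\|^{-1-4/(2J-1)}$, as claimed. ∎

## Proof of Theorem 1

We need three lemmas. Within one epoch we drop the index $s$, write $R=\|\tilde X\|$, and mark values at the snapshot with a tilde.

**Lemma 2.** *On every STE instance, $\|\nabla f_p(X)\|\le4\|X\|$ and $\|\nabla^2f_p(X)\|_{\rm op}\le4(1+\|X\|^2)$. If $m\eta\le1/\epsilon$ and $K=3e^{4/\epsilon}$, then $\|X_t\|\le KR$ and $\|v_t\|\le4KR$ throughout the epoch, whichever comparisons are sampled.*

*Proof.* The Hessians of $d_{ij}^2$ and $d_{lk}^2$ are positive semidefinite with norm at most $4$, so their difference has norm at most $4$. The first two bounds follow from $0<\sigma<1$ and $\sigma'\le1/4$. Hence $\|v_t\|\le4(\|X_t\|+2R)$. The quantity $\|X_t\|+2R$ starts at $3R$ and grows by a factor of at most $1+4\eta$ per step, so it stays below $KR$. ∎

Let $Q=\sum_{j,\pm}|q_j^\pm|$. Given a snapshot, a step size and a point $X$, let $\mathcal R_t$ be the set of points reachable from $X$ by at most $t$ steps of (2), including $X$ itself.

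**Lemma 3 (Long steps are unstable).** *There are $\nu\in(0,1/4]$ and $c_0>0$, depending only on $J$, such that for every $\theta\in(0,1)$ there are $D,R_0$ with the following property. Suppose that*
$$
R\ge R_0,\qquad R^{\theta-2}\le\eta\le1,\qquad\|\tilde z\|\le\nu R,
$$
*and that $\mathcal R_D$ lies within distance $\nu R$ of $\tilde X$. Then $Q\ge c_0\eta R^2$ at some point of $\mathcal R_D$.*

*Proof.* Let $q$ be a question and $Z$ a point. Denote by $Z_\pm$ the successor of $Z$ when $\ell(\pm q)$ is sampled. Denote by $Z_0$ its successor when a comparison among the references is sampled. Then
$$
Z_--Z_+=\eta\big(\nabla q(Z)-\nabla q(\tilde X)\big). \tag{9}
$$
In the twin coordinates $(\xi,y)$ we also have
$$
Z_0-Z=-\eta\nabla F(\tilde X),\qquad
Z_0-Z_+=\eta\big(\sigma(q(Z))\nabla q(Z)-\sigma(\tilde q)\nabla q(\tilde X)\big). \tag{10}
$$

*Step 1: a stiff rung.* Choose $j$ maximizing $20^{-j}|\tilde x_j|$. Then $|\tilde x_j|\ge cR$, and $|\tilde x_{j-1}|\le|\tilde x_j|/20$ if $j>1$. Take $\nu$ so small that $4|\tilde y_{j-1}|\le|\tilde x_j|/5$ and that $|x_j|\ge|\tilde x_j|/2$ on $\mathcal R_D$.

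Put $\Sigma=g'(\tilde q_j^+)+g'(\tilde q_j^-)$. Then
$$
\partial_{y_{j-1}}H(\tilde X)=2\tilde x_j\Sigma+2\tilde x_{j-1}\big(g'(\tilde q_{j-1}^+)-g'(\tilde q_{j-1}^-)\big)+4\tilde y_{j-1}h'(\tilde u_{j-1}),
$$
where the middle term is absent if $j=1$. As $-2<g'<1$, the last two terms total at most $|\tilde x_j|/2$ in absolute value.

Suppose that $|\Sigma|\ge1/2$. By (10), one step can change $y_{j-1}$ by at least $c\eta R$. Either before or after this step, $Q\ge4|x_jy_{j-1}|\ge c\eta R^2$, and we are done.

From now on let $|\Sigma|<1/2$. For $|q|>3$, the value $g'(q)$ is within $1/4$ of $1$ or $-2$. If both $|\tilde q_j^\pm|$ exceeded $3$, then $\Sigma$ would be within $1/2$ of $2$, $-1$ or $-4$, which is impossible. So one of the two questions, written $q=2x_j\zeta$ with $\zeta=y_{j-1}\pm y_j$, satisfies
$$
|\tilde q|\le3,\qquad|\tilde\zeta|\le C/R .
$$
Moreover, $g'(0)=-1/2$ and $g''\le3/4$ imply $|\tilde q_j^+|+|\tilde q_j^-|\ge2/3$. Hence
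$$
Y:=\max_i|\tilde y_i|\ge c/R. \tag{11}
$$

*Step 2: amplification.* For a linear form $\phi$, let $M_t(\phi)=\max_{Z\in\mathcal R_t}|\phi(Z)-\phi(\tilde X)|$. Let $c_1=c_1(J)\le1$ be a small constant. If $M_D(\zeta)>c_1\eta R$, then at some point of $\mathcal R_D$ we have $|\zeta|\ge c_1\eta R-C/R$. For large $R_0$ this gives $|q|\ge c\eta R^2$, and we are done. We therefore assume $M_D(\zeta)\le c_1\eta R$ and derive a contradiction.

Take $t<D$ and $Z\in\mathcal R_t$, and put $M=M_{t+1}(\zeta)$. Applying $\zeta$ to (9) and (10) gives, at $Z$,
$$
4\eta|x_j-\tilde x_j|\le2M,\qquad 4\eta\,|\sigma(q)x_j-\sigma(\tilde q)\tilde x_j|\le2M .
$$
Therefore $|\sigma(q)-\sigma(\tilde q)|\le M/(\eta|\tilde x_j|)$. We choose $c_1$ so that this is less than $\sigma(4)-\sigma(3)$. Then $|q|\le4$, and so $|q-\tilde q|\le CM/(\eta R)$. The identity
$$
2x_j(\zeta-\tilde\zeta)=q-\tilde q-2\tilde\zeta(x_j-\tilde x_j)
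$$
now yields, for large $R_0$,
$$
M_t(\zeta)\le\frac{C}{\eta R^2}M_{t+1}(\zeta)\le R^{-\theta/2}M_{t+1}(\zeta).
$$
Iterating, we obtain $M_{2J+5}(\zeta)\le R^{1-(D-2J-5)\theta/2}$.

Call a quantity *negligible* if its absolute value is at most $R^{-e(D)}$ for $R\ge R_0$, where $e(D)\to\infty$ as $D\to\infty$ with $J,\theta$ fixed. Thus $M_{2J+5}(\zeta)$ is negligible. Negligibility is preserved by sums, square roots, and multiplication by constants, by $R$ or by $\eta^{-1}\le R^2$. We use these operations a number of times that depends only on $J$.

*Step 3: the twins barely move.* Consider (9) for the two questions of rung $i$. Applying the form $y_{i-1}$ or $y_i$ to its right side gives $\pm2\eta(x_i-\tilde x_i)$. Applying $x_i$ gives $4\eta$ times the displacement of $y_{i-1}\pm y_i$ from the snapshot. Consequently,
$$
M_t(\phi)\le\eta^{-1}M_{t+1}(\psi)
$$
whenever $\phi,\psi$ are neighbors in the list $y_0,x_1,y_1,\dots,x_J,y_J$. Step 2 also gave $M_t(x_j)\le\eta^{-1}M_{t+1}(\zeta)$. Hence $M_5(\phi)\le\eta^{-2J}M_{2J+5}(\zeta)$ is negligible for every $\phi$ in the list.

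The entries of $\nabla_\xi H$ sum to zero, so they are determined by their consecutive differences. The first identity in (10) therefore shows that $\nabla_\xi H(\tilde X)$ and $\nabla_yH(\tilde X)$ are negligible.

*Step 4: one tie question is bounded at the snapshot.* Evaluate (6) at $\tilde X$, where its left sides are negligible. Since $qg'(q)\ge|q|/2-C$, all rung questions are bounded by $C$ at $\tilde X$, and so are all $A_i$ and $B_i$. Thus
$$
\tilde y_i^2|h'(\tilde u_i)|\le C\qquad(0\le i\le J).
$$
Summing each family of identities in (6) and subtracting shows that $\sum_{i=0}^J\tilde y_i^2h'(\tilde u_i)$ is negligible.

Fix $i$ with $|\tilde y_i|=Y$. By (4), $\tilde u_i$ is the largest of $\tilde u_0,\dots,\tilde u_J$. If $\tilde u_i\le-1$, the sum above is at most $-cY^2\le-cR^{-2}$, which is not negligible. If $\tilde u_i\ge1$, the displayed bound gives $\tilde u_i\le2Y^2\le C$. So $|\tilde u_i|\le C$ in all cases.

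*Step 5: the gradient in the references is negligible.* Apply the form $y_i$ to the second identity in (10), for the question $u_i$. It shows that $\sigma(u_i)y_i-\sigma(\tilde u_i)\tilde y_i$ is negligible on $\mathcal R_4$. By Step 3 and (11), so is $\sigma(u_i)-\sigma(\tilde u_i)$. By Step 4, so is $u_i-\tilde u_i$, and hence so is $\rho^2-\tilde\rho^2$. On $\mathcal R_4$, therefore, $\rho$ is within negligible distance of $\{\pm\tilde\rho\}$.

For the question $u_{J+1}=\rho\mu$, identity (9) gives $\rho(Z_-)-\rho(Z_+)=2\eta(\mu-\tilde\mu)$. So on $\mathcal R_3$, the value of $\mu$ is within negligible distance of $\{\tilde\mu,\ \tilde\mu\pm\tilde\rho/\eta\}$.

Now start from $X$ and sample a rung comparison three times. Along the four resulting points, $\rho$ and $\mu$ form arithmetic progressions with differences $-\eta\rho(\nabla F(\tilde X))$ and $-\eta\mu(\nabla F(\tilde X))$. Each progression stays within negligible distance of a set of at most three values. By the pigeonhole principle, both differences are negligible. Together with Step 3, this shows that $\nabla H(\tilde X)$ is negligible.

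*Step 6: contradiction.* We have $uh'(u)\ge c\min(u^2,1)$. By (7), (8) and (11),
$$
R\,\|\nabla H(\tilde X)\|\ge2\sum_{i=0}^{J+2}\tilde u_ih'(\tilde u_i)\ge cR^{-4}.
$$
For large $D$ and $R_0$, this contradicts Step 5. ∎

For $w\in(0,1]$, define $V(X)=\|\xi\|^2+w\|z\|^2$ and $W=V^2$. Then $w^2\|X\|^4\le W(X)\le\|X\|^4$.

**Lemma 4 (Behavior of one epoch).** *Fix $\theta\in(0,1)$ and $\epsilon>0$. There are $w,m_0,R_1,c,C>0$, depending only on $J,\theta,\epsilon$, such that for $m\ge m_0$, every snapshot and every $\eta\le1/(m\epsilon)$,*
$$
\mathbb EW(X_m)-W(\tilde X)\le
\begin{cases}
-cm\eta^2R^4,&\text{if }R\ge R_1\text{ and }\eta R^2\ge R^\theta,\\
Cm(1+R)^{2\theta},&\text{otherwise.}
\end{cases}
$$

*Proof.* Until $w$ is fixed, constants may depend on $J,\theta,\epsilon$ but not on $w$ or $m$. Take $\nu,D,R_0$ from Lemma 3. Take $m_0\ge2D$ so large that $\eta\le1$ and $4KD\eta\le\nu/2$.

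Let $\langle\cdot,\cdot\rangle_w$ be the inner product associated with $V$, and write $V_t=V(X_t)$ and $Q_t=Q(X_t)$. Then
$$
V_{t+1}-V_t=-2\eta\langle X_t,v_t\rangle_w+\eta^2V(v_t).
$$
Lemma 2 gives $V_t\le CR^2$ and $V(v_t)\le CR^2$. By the Cauchy-Schwarz inequality,
$$
W(X_{t+1})-W(X_t)\le-4\eta V_t\langle X_t,v_t\rangle_w+C\eta^2R^2V(v_t).
$$
Let $\mathbb E_t$ denote expectation given the past up to $X_t$, so that $\mathbb E_tv_t=\nabla F(X_t)$. We have $qg'(q)\ge|q|/2-C$ and $uh'(u)\ge|u|/2-C$. Hence (7) and (8) give
$$
\mathbb E_t\langle X_t,v_t\rangle_w=\frac1N\Big[(1+w)\sum_{j,\pm} q_j^\pm g'(q_j^\pm)+2w\sum_i u_ih'(u_i)\Big]\ge c\,(Q_t+w\|z_t\|^2)-C .
$$

Let $\mathcal B$ be the event that $\|z_t\|\ge\sqrt wR$ for some $0\le t<m$, and let $\pi=\mathbb P(\mathcal B)$. By (4), $\|\nabla_\xi f_p\|\le C\|z\|$. Outside $\mathcal B$, the $\xi$-part of $v_t$ therefore has norm at most $C\sqrt wR$, and $V(v_t)\le CwR^2$. Summing over $t<m$,
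$$
\begin{aligned}
\mathbb EW(X_m)-W(\tilde X)\le{}&Cm\eta R^2+Cm\eta^2R^4(w+\pi)\\
&-c\eta\,\mathbb E\sum_{t<m}V_tQ_t-c\eta w\,\mathbb E\sum_{t<m}V_t\|z_t\|^2 .
\end{aligned}\tag{12}
$$
In the second case of the lemma, $\eta R^2\le\max(R_1^2,R^\theta)$, so the claim follows by dropping the negative terms. Assume now the first case, with $R_1\ge R_0$. We bound the two sums from below.

*The first sum.* Outside $\mathcal B$, the bound $m\eta\le1/\epsilon$ gives $\|X_t-\tilde X\|\le C\sqrt wR$ for all $t<m$. For small $w$, the event
$$
\mathcal G_t=\{\|\tilde z\|\le\nu R,\ \|X_t-\tilde X\|\le\nu R/2\}
$$
thus has probability at least $1-\pi$. It is determined at time $t$.

Let $t\le m-1-D$. On $\mathcal G_t$, Lemma 2 shows that all points reachable in $D$ further steps lie within $\nu R$ of $\tilde X$. They satisfy $\|\xi\|\ge(1-2\nu)R$, and so $V\ge R^2/4$. By Lemma 3, one of them has $Q\ge c_0\eta R^2$. That point is reached with probability at least $N^{-D}$. Hence, on $\mathcal G_t$,
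$$
\mathbb E_t\sum_{i=0}^DV_{t+i}Q_{t+i}\ge c\eta R^4 .
$$
There are at least $m/2$ such $t$, and each index occurs in at most $D+1$ of these sums. Therefore
$$
\mathbb E\sum_{t<m}V_tQ_t\ge c(1-\pi)m\eta R^4 .
$$

*The second sum.* Put $\omega=\min\{1,\epsilon\sqrt w/(8K)\}$. One step moves the iterate by at most $4KR/(m\epsilon)$. So if $\|z_t\|\ge\sqrt wR$, then $\|z_{t'}\|\ge\sqrt wR/2$ whenever $|t'-t|\le\omega m$. At least $\omega m$ indices $t'\in\{0,\dots,m-1\}$ qualify. Since $V\ge w\|z\|^2$,
$$
\mathbb E\sum_{t<m}V_t\|z_t\|^2\ge\pi\omega mw^3R^4/16 .
$$

For constants $C_2,c_2>0$ independent of $w$ and $m$, the right side of (12) is now at most
$$
m\eta^2R^4\Big[C_2R^{-\theta}+C_2w+C_2\pi-c_2(1-\pi)-c_2\pi\,\omega w^4/\eta\Big].
$$
First fix $w$ small enough for the bound on $\mathbb P(\mathcal G_t)$ and for $C_2w\le c_2/4$. Next enlarge $m_0$ so that $c_2\omega w^4/\eta\ge C_2+c_2$. Finally choose $R_1\ge R_0$ with $C_2R_1^{-\theta}\le c_2/4$. The bracket is then at most $-c_2/2$. ∎

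Lemma 4 limits the growth of the embedding, with no condition on the loss of the iterates.

**Proposition 1.** *Fix $\theta\in(0,1)$ and $\epsilon>0$, and let $m\ge m_0$ as in Lemma 4. There is $C=C(J,\theta,\epsilon)$ such that for every $\epsilon$-capped rule and every $\Lambda>0$,*
$$
\mathbb P\Big(\max_{s<S,\,t\le m}\|X_t^s\|>\Lambda\Big)\le C\,(\|\tilde X^0\|^4+T)\,\Lambda^{-(4-2\theta)} .
$$

*Proof.* The claim is trivial for $\Lambda<K$ once $C\ge K^4$, so let $\Lambda\ge K$. Let $\tau$ be the first $s$ with $\|\tilde X^s\|>\Lambda/K$. By Lemma 2, the event in question implies $\tau<S$. The step size $\eta_s$ is chosen before epoch $s$, so Lemma 4 applies conditionally on the past. Summing it over $s<\min(\tau,S)$ gives
$$
w^2(\Lambda/K)^4\,\mathbb P(\tau<S)\le\mathbb EW\big(\tilde X^{\min(\tau,S)}\big)\le\|\tilde X^0\|^4+CT\Lambda^{2\theta}.\qquad∎
$$

*Proof of Theorem 1.* Centering does not increase $\|\tilde X^0\|$. Choose $\theta\in(0,1)$ so small that $\beta:=(1-\theta/2)\alpha/\alpha_J-1$ is positive. By Lemma 1, an iterate in $\mathcal L$ with $\|\nabla F\|^2<T^{-\alpha}$ has $\|X\|^4>cT^{\alpha/\alpha_J}$. By Proposition 1, such an iterate exists with probability at most
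$$
C(\|\tilde X^0\|^4+T)\,T^{-1-\beta}\le C(1+\|\tilde X^0\|^4)\,T^{-\beta}.
$$
In dimension $d$, each row of $\nabla f_p$ is a linear combination of differences of points. A collinear start therefore stays on its line, and the run is isometric to a one-dimensional run. The value $F^*$ is the same in every dimension, so the statement carries over. ∎

## Proof of Corollary 1

Markov's inequality for $F(X_{\rm out})-F^*$ gives $\mathbb P(X_{\rm out}\in\mathcal L)\ge1/2$. For large $T$, the failure probability in Theorem 1 is at most $1/4$. This proves (a).

For (b), put $R_2=\max\{R_1,\underline\eta^{-1/(2-\theta)}\}$. If $\|\tilde X^s\|\ge R_2$, the first case of Lemma 4 applies. Otherwise $W(\tilde X^{s+1})\le K^4R_2^4$ by Lemma 2. Hence
$$
\mathbb EW(\tilde X^{s+1})\le(1-c')\,\mathbb EW(\tilde X^s)+K^4R_2^4
$$
for some $c'\in(0,1)$ independent of $s$. By Lemma 2 again, $\mathbb E\|X_{\rm out}\|^4$ is bounded independently of $T$. So there is $\Lambda$, independent of $T$, with $\mathbb P(\|X_{\rm out}\|>\Lambda)\le1/4$. Lemma 1 now gives $\mathbb E\|\nabla F(X_{\rm out})\|^2\ge c\Lambda^{-4\alpha_J}/4$. ∎

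## Proof of Theorem 2

Put $R_s=\|\tilde X^s\|$, $P_s=1+R_s^2$, $G_s=\nabla F(\tilde X^s)$ and $\tau_s=m\eta_s\le1/(64P_s)$. By Lemma 2, $\|G_s\|\le4R_s$, and each $\nabla f_p$ is $16P_s$-Lipschitz on the ball of radius $2R_s$ about the origin.

We claim that $\|X_t^s-\tilde X^s\|\le\frac43t\eta_s\|G_s\|$ for $t\le m$. If this holds at $t$, the distance is at most $R_s/12$, so $X_t^s$ lies in the ball. Then
$$
\|v_t^s-G_s\|\le\tfrac13\|G_s\|,\qquad\|\nabla F(X_t^s)-G_s\|\le\tfrac13\|G_s\| .
$$
The first bound gives the claim at $t+1$. It also gives $\langle G_s,v_t^s\rangle\ge\frac23\|G_s\|^2$. By the descent lemma,
$$
F(X_t^s)\le F(\tilde X^s)-\big(\tfrac23-\tfrac29\big)t\eta_s\|G_s\|^2 .
$$
This proves the first assertion, and shows that $\sum_s\tau_s\|G_s\|^2\le\frac94\Gamma$.

Next, since $R_s\sqrt{\tau_s}\le1/8$,
$$
P_{s+1}-P_s\le3R_s\tau_s\|G_s\|\le\tfrac38\sqrt{\tau_s}\,\|G_s\| .
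$$
By the Cauchy-Schwarz inequality, $P_s\le\bar P:=P_0+\sqrt{\Gamma S}$ for all $s\le S$.

For $s\ge1$, both $\tilde X^{s-1}$ and $\tilde X^s$ lie in the ball of radius $2R_{s-1}$, so $\lambda_s\le16P_{s-1}$. Thus $1/\tau_s\le\epsilon+80\bar P$ for all $s$. We conclude that
$$
\frac1T\sum_{s=0}^{S-1}\sum_{t=1}^m\|\nabla F(X_t^s)\|^2\le\frac{16}{9S}\sum_{s=0}^{S-1}\|G_s\|^2\le\frac{4\Gamma}S\,(\epsilon+80\bar P).\qquad∎
$$
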